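# Exact Feedback Linearization of Control Systems by Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonlinear change of coordinates adds a second order term to the drift of an Itô system. We ask whether this term can be put to use. Which deterministic affine control systems become exactly feedback linearizable when a suitable Itô noise, vanishing at the equilibrium, is added? Linearity means $g$-linearity: the drift and the control vectorfields become those of a controllable linear system, and the dispersion is unrestricted. All results are local and concern systems with $n$ states and $m$ independent inputs.

Such a noise exists if and only if the control distribution is involutive and the linear approximation is controllable. Under these conditions the noise can be made arbitrarily weak, using $n+m$ Brownian motions. For analytic systems $m+1$ Brownian motions suffice, and $m$ suffice if the controllability indices differ by at most one. The number $m$ cannot be lowered in general. In particular, an analytic single-input system is linearizable by one scalar noise exactly when it satisfies the Kalman rank condition.

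**Keywords:** exact linearization, Itô system, multiplicative noise, Kalman rank condition

**MSC classification:** 93B18, 93E03, 60H10

## 1 Introduction

A deterministic control system can be linearized by a coordinate transformation and feedback only if a whole chain of distributions is involutive. Sládeček [1] carried the linearization problem over to stochastic systems and distinguished six variants of it. The most difficult is the Itô $g$-linearization, in which the nonlinearity of the drift and the Itô term have to cancel each other.

In [1] the noise is given, and the Itô term is a complication. Here the deterministic system is given and the noise is the unknown. We determine which obstructions to linearization a noise can remove, and how many Brownian motions this takes.

### 1.1 Dynamical Systems

All objects are smooth and defined near the origin of $\mathbb R^n$. Neighborhoods are shrunk without comment.

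**Definition 1.** A **deterministic system** $(f,g)$ consists of a drift $f$ with $f(0)=0$ and control vectorfields $g=(g_1,\dots,g_m)$ which are independent at $0$. Its **linear approximation** is the pair $A=Df(0)$, $B=g(0)$.

A **multiplicative noise** of dimension $k$ is a $k$-tuple of vectorfields $\sigma=(\sigma_1,\dots,\sigma_k)$ with $\sigma(0)=0$. The Itô system $(f,g,\sigma)$ is
$$dx=(f(x)+g(x)u)\,dt+\sum_{l=1}^k\sigma_l(x)\,dW_l ,$$
where the $W_l$ are independent Brownian motions.

### 1.2 Transformations and Linearity

By the Itô rule, a function $h$ of the state has the drift $\mathcal Ah+Dh\,gu$, where
$$\mathcal A h=Dh\,f+\tfrac12\sum_l D^2h(\sigma_l,\sigma_l).$$

**Definition 2** (after [1]). The system $(f,g,\sigma)$ is **$g$-linearizable** if there are

- a local diffeomorphism $T$ with $T(0)=0$,
- a feedback $u=\alpha+\beta v$ with $\alpha(0)=0$ and $\beta$ nonsingular,
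- a controllable pair $(\tilde A,\tilde B)$,

such that
$$\mathcal AT+DT\,g\alpha=\tilde AT,\qquad DT\,g\beta=\tilde B. \tag{1}$$
A multiplicative noise $\sigma$ with this property is a **linearizing noise** for $(f,g)$.

**Remark 3.** The other five variants of [1] gain nothing from a multiplicative noise. Stratonovich $g$-linearizability does not depend on $\sigma$ [1, Section 4.1]. The $\sigma$-linear and $g\sigma$-linear forms have constant dispersion, which together with $\sigma(0)=0$ forces $\sigma=0$.

We will show that a linearizing noise exists exactly when two conditions hold:

- **(I)** the distribution $\operatorname{span}\{g_1,\dots,g_m\}$ is involutive;
- **(K)** $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$.

Condition (I) is automatic for a single input. Under (K) we write $\kappa_1\ge\dots\ge\kappa_m\ge1$ for the controllability indices of $(A,B)$. We call them **balanced** if $\kappa_1-\kappa_m\le1$. This is the generic case, and it always holds for $m=1$.

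### 1.3 Previous Work

The deterministic criterion is due to Jakubczyk and Respondek [2] and to Hunt, Su and Meyer [3]. It is far more restrictive than (I) and (K), and obstructions appear already among the quadratic terms (Kang and Krener [4]). Baratchart and Pomet [5] showed that, at generic points, allowing nonsmooth transformations does not enlarge the class of linearizable systems.

The stochastic theory has treated the dispersion as given. Sládeček [1] derived the second order equations of the Itô $g$-linearization and solved them under a commutation hypothesis. Pan [6] studied complete linearization and related canonical forms. Mellone and Scarciotti [7] studied linearization with the noise decoupled from the leading coordinates. We know of no earlier treatment of the inverse problem.

The question is modelled on stabilization by noise (Arnold, Crauel and Wihstutz [8]). The idea of removing a drift by the Itô term is Zvonkin's [9]. His method uses nondegenerate noise, whereas our noise vanishes at the equilibrium and may have rank one. The term "noise-induced linearisation" [10] refers to a different effect, the reduced distortion of an averaged signal.

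Two tools are borrowed. Proposition 5 is a version of the pseudolinearization of Reboulet and Champetier [11]; see also Wang and Rugh [12]. The convergence proof in Section 4.2 is in the tradition of the majorant proofs of Poincaré's linearization theorem and of the Cauchy–Kovalevskaya theorem.

## 2 Deterministic Case

In this section $(f,g)$ satisfies (I) and (K).

### 2.1 Adapted Coordinates

We index coordinates as $x_{j,i}$, with $1\le j\le m$ and $1\le i\le\kappa_j$, and denote the basis vectors by $e_{j,i}$. Put $N=n-m$ and split $x=(y,z)$, where
$$y=(x_{j,i})_{i<\kappa_j}\in\mathbb R^N,\qquad z_j=x_{j,\kappa_j}.$$
The integrator chains are described by the linear map $F_0\colon\mathbb R^n\to\mathbb R^N$ with $(F_0(x))_{j,i}=x_{j,i+1}$.

**Proposition 4.** There is a chart centered at $0$ in which $\operatorname{span}\{g_j\}=\operatorname{span}\{\partial/\partial z_j\}$ and the $y$-part of $f$ is
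$$F=F_0+p,\qquad p=O(|x|^2).$$
The chart is analytic if the system is analytic.

*Proof.* By the Frobenius theorem we can make the control distribution a constant subspace. Then apply the linear change of coordinates which, combined with a linear feedback, brings the linear approximation to the Brunovský form [13]. Feedback affects only the $z$-components of the drift, so it can be omitted. ∎

We call such a chart **adapted**.

### 2.2 Linearization along a Curve of Equilibria

A point is an **equilibrium** if $f\in\operatorname{span}\{g_j\}$ there, that is, if $F=0$.

**Proposition 5.** Let the system be analytic, with balanced indices and $\kappa_1\ge3$. Then there is an analytic adapted chart in which $p$ and $Dp$ vanish on the $x_{1,1}$-axis.

*Proof.* Start from any analytic adapted chart. Put $\bar f=(F,0)$, and let $\bar B$ be the matrix with columns $e_{j,\kappa_j}$. By the inverse function theorem, the equations
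$$F=0,\qquad x_{1,1}=\tau,\qquad x_{j,1}=0\quad(j\ge2)$$
define an analytic curve $c(\tau)$ with $c'(0)=e_{1,1}$. Let $\bar A(\tau)=D\bar f(c(\tau))$. Then $\bar Ac'=0$.

Fix $j$. Since the indices are balanced, the columns of $[\bar B,\bar A\bar B,\dots,\bar A^{\kappa_j-2}\bar B]$ at $\tau=0$ are distinct basis vectors, all different from $e_{j,1}$. They remain independent for small $\tau$. Hence they are annihilated by an analytic row $\rho_j(\tau)$ with $\rho_j(0)=e_{j,1}^{\mathsf T}$.

Divide $\rho_1$ by $\rho_1c'$, and then replace $\rho_j$ by $\rho_j-(\rho_jc')\rho_1$ for $j\ge2$. The properties above are preserved, because $\kappa_1\ge\kappa_j$.

Let $P(\tau)$ be the matrix whose row $(j,i)$ is $\rho_j\bar A^{i-1}$. Then $P(0)=I$ and $Pc'=e_{1,1}$. Define
$$\tilde x=\tau e_{1,1}+P(\tau)\,(x-c(\tau)),\qquad \tau=x_{1,1}.$$
This map takes $c$ to the $\tilde x_{1,1}$-axis, and its derivative along $c$ is $P$. The rows of $P$ with $i<\kappa_j$ annihilate $\bar B$, so $\tilde y$ does not depend on $z$. The control distribution is therefore spanned by the $\partial/\partial\tilde z_j$.

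The new components of $F$ are the functions $d\tilde x_{j,i}(\bar f)$ with $i<\kappa_j$. They vanish on $c$, and their differentials on $c$ are $\rho_j\bar A^{i}$. The same holds for $\tilde x_{j,i+1}$, which proves the claim. ∎

## 3 Transformations of Itô Systems

### 3.1 Invariants

**Proposition 6.** If $(f,g)$ has a linearizing noise, then (I) and (K) hold. Moreover, the data in (1) can be chosen so that
$$DT(0)=I,\qquad \tilde A=A+B\,D\alpha(0),\qquad \tilde B=B\beta(0). \tag{2}$$

*Proof.* Replace $T$ by $DT(0)^{-1}T$ and conjugate $(\tilde A,\tilde B)$ accordingly. The second equation of (1) shows that the columns of $g\beta$ commute, which gives (I).

Since $\sigma(0)=0$, the Itô term is $O(|x|^2)$. The lowest order terms of (1) therefore give (2). Controllability is invariant under linear feedback, so (K) follows. ∎

### 3.2 The Reduced Equation

Assume (I) and (K), and let $\chi$ be an adapted chart. We push $f$ and $\sigma_l$ forward by $\chi$ as ordinary vectorfields and keep their names. In the new coordinates the operator $\mathcal A$ reads
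$$\mathcal Ah=Dh\Big(f+\tfrac12\sum_l\Gamma(\sigma_l,\sigma_l)\Big)+\tfrac12\sum_lD^2h(\sigma_l,\sigma_l).$$
Here $\Gamma(v,v')=D^2\chi\big((D\chi)^{-1}v,(D\chi)^{-1}v'\big)$ depends on the point but not on $\sigma$.

The noises we construct have zero $z$-components. We therefore regard $\sigma_l$ as $\mathbb R^N$-valued and keep only the $y$-components of $\Gamma$.

Let $r$ be the number of pairs $(j,i)$ with $i\le\kappa_j-2$. Define $\pi_0,\pi_1\colon\mathbb R^N\to\mathbb R^r$ by
$$(\pi_0y)_{j,i}=y_{j,i},\qquad(\pi_1y)_{j,i}=y_{j,i+1}.$$
For a map $Y=Y(y)$ with values in $\mathbb R^N$, put $E(Y,\sigma)=\pi_0\mathcal AY-\pi_1Y$. Explicitly,
$$E(Y,\sigma)=\pi_0\Big[DY\Big(F_0+p+\tfrac12\sum_l\Gamma(\sigma_l,\sigma_l)\Big)+\tfrac12\sum_lD^2Y(\sigma_l,\sigma_l)\Big]-\pi_1Y. \tag{3}$$
The next statement is a multi-input form of the equations in [1, Section 4.4].

**Proposition 7.** If $Y=y+O(|y|^2)$, $\sigma(0)=0$ and $E(Y,\sigma)=0$, then $\sigma$ is a linearizing noise. If all the data are analytic, then $T$, $\alpha$ and $\beta$ can be chosen analytic.

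*Proof.* Put $Z_j=\mathcal AY_{j,\kappa_j-1}$ if $\kappa_j\ge2$, and $Z_j=z_j$ otherwise. Then $T=(Y,Z)=x+O(|x|^2)$ is a local diffeomorphism. We have $DY\,g=0$, and $\mathcal AT_{j,i}=T_{j,i+1}$ for $i<\kappa_j$.

The matrix $DZ\,g$ is nonsingular. Set $\beta=(DZ\,g)^{-1}$ and $\alpha=-\beta\,\mathcal AZ$. Then $\alpha(0)=0$, and (1) holds with $(\tilde A,\tilde B)$ in the Brunovský form. ∎

If $\kappa_1\le2$, then $r=0$ and $\sigma=0$ is a linearizing noise. In the existence proofs we may thus assume $\kappa_1\ge3$. We write
$$e=e_{1,1},\qquad e_*=e_{1,\kappa_1-1},\qquad y_*=y_{1,\kappa_1-1},$$
and use the identities
$$\pi_0F_0=\pi_1y,\qquad\pi_1e=0,\qquad\pi_0e_*=0. \tag{4}$$

## 4 Stochastic Case

### 4.1 Smooth Systems

When many Brownian motions are available, $Y$ can be fixed in advance. The equation $E=0$ is then algebraic in $\sigma$.

**Theorem 8.** For a smooth system $(f,g)$ the following are equivalent.

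1. There is a linearizing noise of some dimension.
2. Conditions (I) and (K) hold.
3. For every $\varepsilon>0$ there is a linearizing noise of dimension $n+m$ with $|\sigma(x)|\le\varepsilon|x|$ near $0$.

The transformation and its domain may depend on $\varepsilon$.

*Proof.* By Proposition 6 it remains to derive the third statement from the second. Fix an adapted chart and a number $\delta>0$.

*Step 1: the form of the solution.* Define a quadratic map $q^0\colon\mathbb R^N\to\mathbb R^N$ by
$$q^0_{j,i}(y)=\sum_{h=0}^{i-1}\binom{i-1}{h}y_{1,1+h}\,y_{j,i-h}.$$
These are the successive derivatives of $y_{1,1}y_{j,1}$ along the integrator chains, so $\pi_0Dq^0F_0=\pi_1q^0$. The map $\pi_0q^0$ does not involve $y_*$, so $\pi_0q^0(e_*)=0$.

With positive constants $\lambda,\lambda',K$ and $N\times n$ matrices $M=(M_1,\dots,M_n)$, put
$$q^1=-\lambda y_*^2\,e_{1,1}+\lambda'|y|^2e_{1,2},\qquad Y=y+q^1+Kq^0,$$
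$$\sigma_l=K^{-1/2}M_lx\quad(1\le l\le n),\qquad\sigma_{n+j}=\delta z_je_*\quad(1\le j\le m).$$
Then (3) becomes
$$E=\pi_0\Big[\sum_{l\le n}q^0(M_lx)+\sum_lq^1(\sigma_l)+Dq^1F_0+DY\Big(p+\tfrac12\sum_l\Gamma(\sigma_l,\sigma_l)\Big)\Big]-\pi_1q^1 .$$
No derivative of $\sigma$ occurs, so this formula remains valid when $M$ depends on $x$.

Write $p(x)=\hat p(x)(x,x)$, with $\hat p(x)$ bilinear and smooth in $x$. Freezing $DY$, $\Gamma$ and $\hat p$ at the point $x$ turns the right side into an $\mathbb R^r$-valued quadratic form $\mathcal E(x,M)$. This form depends smoothly on $(x,M)$, and its value on the vector $x$ is $E$. It suffices to solve $\mathcal E(x,M(x))=0$.

At the origin,
$$\mathcal E(0,M)=\Psi(M)-R+K^{-1}\Psi_1(M),\qquad\Psi(M)=\pi_0\sum_{l\le n}q^0(M_lx).$$
Here $\Psi_1$ is polynomial in $M$ and independent of $K$, and
$$R=\pi_1q^1-\pi_0\Big[Dq^1F_0+\hat p(0)(x,x)+\delta^2|z|^2\big(q^1(e_*)+\tfrac12\Gamma(0)(e_*,e_*)\big)\Big].$$

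*Step 2: positivity.* The first component of $R$ is
$$R_{1,1}=\lambda'|y|^2+2\lambda y_*z_1+\lambda\delta^2|z|^2+R',$$
where the form $R'$ does not depend on $\lambda$ or $\lambda'$. Choose $\lambda$ so that $R_{1,1}$ is positive definite on $\{y=0\}$. Then choose $\lambda'$ so that it is positive definite on $\mathbb R^n$.

*Step 3: a triangular system.* Let $M_{j,i}$ be the $n\times n$ matrix whose $l$-th row is row $(j,i)$ of $M_l$. Then
$$\Psi_{j,i}(M)=\sum_{h=0}^{i-1}\binom{i-1}{h}\langle M_{1,1+h}\,x,\;M_{j,i-h}\,x\rangle .$$
Order the pairs $(j,i)$ lexicographically. The first equation of $\Psi(M)=R$ is $|M_{1,1}x|^2=R_{1,1}$. By Step 2 it has a nonsingular solution.

Every later component of $\Psi$ is a nonzero multiple of $\langle M_{1,1}x,M_{j,i}x\rangle$ plus terms containing only earlier matrices. The map $X\mapsto\langle M_{1,1}x,Xx\rangle$ is onto the space of quadratic forms. Hence $\Psi(M)=R$ has a solution $M^0$. The derivative $D\Psi(M^0)$ is block triangular with surjective diagonal blocks, so it is surjective.

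*Step 4: conclusion.* By the implicit function theorem, for large $K$ the equation $\mathcal E(0,M)=0$ has a solution near $M^0$ at which $\partial_M\mathcal E$ is surjective. Fix such a $K$. A second application of the theorem gives a smooth $M(x)$ with $\mathcal E(x,M(x))=0$.

By Proposition 7, $\sigma$ is a linearizing noise. Its derivative at $0$ is as small as we wish if we first take $\delta$ small and then $K$ large. ∎

### 4.2 Analytic Systems

With few Brownian motions we solve for $Y$ and $\sigma$ together. This is a nonlinear second order system whose principal part vanishes at the origin.

**Theorem 9.** Let $(f,g)$ be analytic and satisfy (I) and (K).

1. If the indices are balanced, there is an analytic linearizing noise of dimension $m$. It vanishes on a curve of equilibria through $0$.
2. For arbitrary indices there is an analytic linearizing noise of dimension $m+1$.

In both cases $T$, $\alpha$ and $\beta$ are analytic.

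We prove the two cases together, with $k=m$ in case 1 and $k=m+1$ in case 2. In case 1 we use the chart of Proposition 5, and in case 2 any analytic adapted chart. We first find a nontrivial solution for the integrator chains and then perturb it.

#### 4.2.1 A Solution for the Integrator Chains

Put
$$s(y)=y_{1,1}+y_*,\qquad H=\ker s,\qquad a=y-s(y)e\in H .$$
Since $s(e_*)=1$ and $\pi_0e_*=0$, the map $\pi_0\colon H\to\mathbb R^r$ is onto. Define linear forms
$$w_1=s(F_0)=x_{1,2}+z_1,\qquad w_l=z_l\quad(2\le l\le m).$$
Then $(a,s,w_1,\dots,w_m)$ are linear coordinates on $\mathbb R^n$. In case 2 we also put $w_{m+1}=s$. Finally, let
$$Y^0=(1+s)y-\tfrac12s^2e,$$
$$\sigma_1^0=\tfrac12w_1(e+e_*)-a,\qquad\sigma^0_l=\tfrac12w_l(e+e_*)\quad(2\le l\le k).$$

**Lemma 10.** Let $p=0$ and $\Gamma=0$. For arbitrary $H$-valued functions $\eta_1,\dots,\eta_k$,
$$E(Y^0,\sigma^0+\eta)=\sum_lw_l\,\pi_0\eta_l .$$

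*Proof.* Differentiation gives
$$DY^0v=(1+s)v+s(v)\,a,\qquad\tfrac12D^2Y^0(v,v)=s(v)\,v-\tfrac12s(v)^2e .$$
By (4), the first formula yields $\pi_0DY^0F_0-\pi_1Y^0=w_1\pi_0a$.

For $\sigma_l=\sigma_l^0+\eta_l$ we have $s(\sigma_l)=w_l$. The second formula then yields
$$\tfrac12\sum_lD^2Y^0(\sigma_l,\sigma_l)=-w_1a+\sum_l\big(\tfrac12w_l^2e_*+w_l\eta_l\big).$$
Apply $\pi_0$ and add. ∎

Thus the noise can absorb any error which vanishes on $\{w=0\}$. The remaining error must be absorbed by $Y$. On $\{w=0\}$ the noise $\sigma^0$ reduces to the radial vectorfield $-a$. Its Itô term multiplies a homogeneous polynomial of degree $d$ in $a$ by $d(d-1)/2$. This factor compensates for the two derivatives of $Y$ in (3).

#### 4.2.2 Spaces of Power Series

Choose linear coordinates on $H$ and put $\zeta=(a,w_1,\dots,w_k)$. We use real power series
$$h=\sum c_{\gamma b}\,\zeta^\gamma s^b .$$
In case 1 the exponent $b\ge0$ is arbitrary, and $\{\zeta=0\}$ is the $x_{1,1}$-axis. In case 2 the variable $s$ is already a component of $\zeta$, and we allow only $b=0$.

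Let
$$\omega(d,b)=\frac{d!\,b!}{(d+b)!}.$$
For $\nu=0,1,2$, let $\mathcal B_\nu$ be the Banach space of series which contain only terms with $|\gamma|\ge\nu$ and satisfy
$$\|h\|_\nu=\sum|c_{\gamma b}|\,\omega(|\gamma|-\nu,b)<\infty .$$
Let $\mathcal X$ be the Banach space of those series in $\mathcal B_2$ which contain none of $w_1,\dots,w_k$ and satisfy
$$\|h\|_{\mathcal X}=\sum|\gamma|^2\,|c_{\gamma b}|\,\omega(|\gamma|-2,b)<\infty .$$
Elements of $\mathcal X$ are functions of $y$ alone. Since $2^{-d-b}\le\omega(d,b)\le1$, all these series converge near $0$. For vector valued series we add the norms of the components.

**Lemma 11.**

1. The inclusions $\mathcal X\subset\mathcal B_2\subset\mathcal B_1\subset\mathcal B_0$ are bounded.
2. Multiplication $\mathcal B_\nu\times\mathcal B_{\nu'}\to\mathcal B_{\nu+\nu'}$ is bounded for $\nu+\nu'\le2$.
3. First derivatives with respect to $y$ are bounded from $\mathcal X$ to $\mathcal B_1$. Second derivatives are bounded from $\mathcal X$ to $\mathcal B_0$.

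*Proof.* It suffices to consider monomials. The first statement follows from $\omega(d+1,b)\le\omega(d,b)$. The second follows from
$$\binom{d+b}{d}\binom{d'+b'}{d'}\le\binom{d+d'+b+b'}{d+d'} .$$

For the third, use $(a,s)$ as coordinates on $\mathbb R^N$. Take $a^\gamma s^b$ with $|\gamma|=d\ge2$ and put $\omega_0=\omega(d-2,b)$. The norm of this monomial in $\mathcal X$ is $d^2\omega_0$. Its nonzero derivatives have the following bounds.

| Derivative | Space | Norm at most |
|---|---|---|
| $\partial_a$ | $\mathcal B_1$ | $d\,\omega_0$ |
| $\partial_s$ | $\mathcal B_1$ | $b\,\omega(d-1,b-1)=(d-1)\,\omega_0$ |
| $\partial_a\partial_a$ | $\mathcal B_0$ | $d^2\omega_0$ |
| $\partial_a\partial_s$ | $\mathcal B_0$ | $d\,b\,\omega(d-1,b-1)=d(d-1)\,\omega_0$ |
| $\partial_s^2$ | $\mathcal B_0$ | $b(b-1)\,\omega(d,b-2)=d(d-1)\,\omega_0$ |

Each bound is at most $d^2\omega_0$. ∎

#### 4.2.3 The Linearized Equation

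We regard $p$ and $\Gamma$ as parameters, with components in $\mathcal B_2$ and $\mathcal B_0$ respectively. The unknowns are $\varphi\in\mathcal X^N$ and $\eta\in(\mathcal B_1\otimes H)^k$. Put $\sigma=\sigma^0+\eta$ and
$$\Phi(p,\Gamma;\varphi,\eta)=E(Y^0+\varphi,\sigma).$$
By Lemma 10,
$$\begin{aligned}\Phi={}&\sum_lw_l\pi_0\eta_l+\pi_0\Big[D\varphi\,F_0+\tfrac12\sum_lD^2\varphi(\sigma_l,\sigma_l)\Big]-\pi_1\varphi\\&+\pi_0(DY^0+D\varphi)\Big(p+\tfrac12\sum_l\Gamma(\sigma_l,\sigma_l)\Big).\end{aligned}$$

The components of $F_0$ and $\sigma_l^0$ are linear forms vanishing on $\{\zeta=0\}$, so they lie in $\mathcal B_1$. By Lemma 11, $\Phi$ is a continuous polynomial map into $\mathcal B_2^r$. It vanishes at the origin. Its derivative there with respect to $(\varphi,\eta)$ is
$$(\varphi,\eta)\mapsto L\varphi+\sum_lw_l\pi_0\eta_l, \tag{5}$$
where
$$L\varphi=\pi_0\Big[D\varphi\,F_0+\tfrac12\sum_lD^2\varphi(\sigma^0_l,\sigma^0_l)\Big]-\pi_1\varphi .$$

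**Lemma 12.** The operator (5) has a bounded linear right inverse.

*Proof.* We first restrict to $\{w=0\}$. There $\sigma_1^0=-a$ and the other $\sigma^0_l$ vanish. Moreover $s(F_0)=w_1=0$, and $F_0$ vanishes on the $x_{1,1}$-axis. Hence on this subspace $F_0=\Lambda a$ for a linear map $\Lambda\colon H\to H$.

If $\psi(a)$ is an $\mathbb R^N$-valued homogeneous polynomial of degree $d\ge2$, it follows that
$$L(s^b\psi)\big|_{w=0}=s^bL_d\psi,$$
where
$$L_d\psi=\pi_0G_d\psi-\pi_1\psi,\qquad G_d\psi=\tfrac12d(d-1)\psi+D\psi\,\Lambda a .$$
The operator $G_d$ acts on each component separately.

Every $L_d$ is onto the $\mathbb R^r$-valued homogeneous polynomials of degree $d$. Indeed, $L_d\psi=h$ is solved by the recursion
$$\psi_{j,1}=0,\qquad\psi_{j,i+1}=G_d\psi_{j,i}-h_{j,i}.$$
This recursion gives no useful bound for large $d$, so there we use a different solution.

Norm polynomials by the sum of the absolute values of their coefficients. Let $\iota\colon\mathbb R^r\to\mathbb R^N$ be the coordinate inclusion, so that $\pi_0\iota=I$. Then
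$$L_d(\iota h)=\tfrac12d(d-1)h+\big(Dh\,\Lambda a-\pi_1\iota h\big).$$
The operator in parentheses has norm $O(d)$. For large $d$ the Neumann series therefore inverts $L_d\iota$, and the inverse has norm $O(d^{-2})$. Using the recursion for the finitely many remaining degrees, we obtain right inverses $R_d$ of $L_d$ with
$$\|R_d\|\le C\,d^{-2}\qquad(d\ge2). \tag{6}$$

Now let $h\in\mathcal B_2^r$. Write $h|_{w=0}=\sum_{d,b}s^bh_{d,b}(a)$, with $h_{d,b}$ homogeneous of degree $d$, and put
$$\varphi=\sum_{d,b}s^bR_dh_{d,b}.$$
By (6), $\|\varphi\|_{\mathcal X}\le C\|h\|_2$.

The series $h-L\varphi$ lies in $\mathcal B_2^r$, and each of its monomials is divisible by some $w_l$. Assign each monomial to the first such $l$. This gives
$$h-L\varphi=\sum_lw_lh_l,\qquad\sum_l\|h_l\|_1=\|h-L\varphi\|_2 .$$
Let $\eta_l$ be the image of $h_l$ under a fixed linear right inverse of $\pi_0\colon H\to\mathbb R^r$. The map $h\mapsto(\varphi,\eta)$ is the required right inverse. ∎

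#### 4.2.4 Proof of Theorem 9

Let $\mathcal R$ be the right inverse from Lemma 12. The derivative of $h\mapsto\Phi(0,0;\mathcal Rh)$ at $h=0$ is the identity. By the implicit function theorem in Banach spaces, $\Phi(p,\Gamma;\varphi,\eta)=0$ has a solution whenever $\|p\|_2$ and $\|\Gamma\|_0$ are small enough.

The Taylor series of the given $p$ contains only terms with $|\gamma|\ge2$. In case 1 this is Proposition 5, and in case 2 it is the condition $p=O(|x|^2)$.

Replace the chart $\chi$ by $\chi/\varepsilon$. The new chart is again adapted, and its data are
$$\varepsilon^{-1}p(\varepsilon x)\qquad\text{and}\qquad\varepsilon\,\Gamma(\varepsilon x).$$
Since $p$ and $\Gamma$ are analytic and $\omega\le1$, the norms of these data are $O(\varepsilon)$.

For small $\varepsilon$ we thus obtain analytic maps $Y=Y^0+\varphi=y+O(|y|^2)$ and $\sigma=\sigma^0+\eta$ with $E(Y,\sigma)=0$. The noise vanishes on $\{\zeta=0\}$, which in case 1 is a curve of equilibria. Proposition 7 completes the proof. ∎

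**Corollary 13.** An analytic single-input system has a scalar linearizing noise if and only if its linear approximation is controllable. The noise can be chosen analytic and equal to zero at all equilibria near $0$.

*Proof.* For $m=1$ condition (I) is automatic. Under (K) the single index is balanced, and the equilibria near $0$ form one curve. Apply Proposition 6 and Theorem 9. ∎

### 4.3 The Number of Brownian Motions

We show that the dimension $m$ in Theorem 9 cannot be lowered. For $m=1$ this only says that some systems satisfying (K) are not linearizable without noise; see Section 5.

For $n\ge2m$, fix balanced indices with sum $n$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^N$ whose terms have degrees $2,\dots,m+1$. For $p\in\mathcal P$ consider the system
$$\dot y=F_0(y,z)+p(y,z),\qquad\dot z=u. \tag{7}$$
It satisfies (I) and (K).

**Theorem 14.** Let $m\ge2$, and let $n$ be sufficiently large in terms of $m$. For almost every $p\in\mathcal P$, the least dimension of a smooth linearizing noise for (7) is exactly $m$.

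*Proof.* Dimension $m$ suffices by Theorem 9. Suppose that a linearizing noise of smaller dimension exists. Adding zero vectorfields, we may assume that its dimension is $m-1$.

Normalize the transformation as in (2) and write $T=(Y,Z)$. The $y$-rows of (1) say that $Y$ does not depend on $z$ and that $\mathcal AY=F_0(Y,Z)$. Therefore
$$F_0+p=(DY)^{-1}\Big[F_0(Y,Z)-\tfrac12\sum_{l=1}^{m-1}D^2Y(\sigma_l,\sigma_l)\Big], \tag{8}$$
where only the $y$-components of the $\sigma_l$ occur.

Put $d=m+1$. We have $DY(0)=I$ and $\sigma(0)=0$, and the bracket in (8) vanishes at $0$. Hence (8) expresses $p$ as a polynomial function of the $d$-jets of $Y$ and $Z$ and the $(d-1)$-jets of the $y$-components of the $\sigma_l$. The number of these parameters is at most
$$Q=N\binom{N+d}{d}+m\binom{n+d}{d}+(m-1)N\binom{n+d-1}{d-1}.$$

Let $J=\binom{n+d}{d}$. As $n\to\infty$ with $m$ fixed,
$$\frac1J\binom{N+d}{d}=\prod_{i=1}^d\Big(1-\frac m{n+i}\Big)=1-\frac{md}n+O(n^{-2}),\qquad\frac1J\binom{n+d-1}{d-1}=\frac d{n+d}.$$
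Consequently
$$\frac Q{NJ}=1+\frac{-md+m+(m-1)d}{n}+O(n^{-2})=1-\frac1n+O(n^{-2}).$$
On the other hand, since $d\ge3$,
$$\frac{\dim\mathcal P}{NJ}=1-\frac{n+1}J=1+O(n^{-2}).$$

Thus $Q<\dim\mathcal P$ for large $n$. The exceptional $p$ lie in the image of a polynomial map from a space of smaller dimension, and this image has measure zero. ∎

## 5 Examples

### 5.1 A System with a Quadratic Obstruction

Consider
$$dx_1=(x_2+x_3^2)\,dt+\varepsilon x_3\,dW,\qquad dx_2=x_3\,dt,\qquad dx_3=u\,dt .$$
For $\varepsilon=0$ the distribution $\operatorname{span}\{g,[f,g]\}$ is not involutive, so the system is not linearizable.

For $\varepsilon\ne0$ put $c=2/\varepsilon^2$ and
$$T_1=\frac{1-\exp(-cx_1)}c,\qquad T_2=x_2\exp(-cx_1),\qquad T_3=(x_3-cx_2^2)\exp(-cx_1).$$
Then $\mathcal AT_1=T_2$ and $\mathcal AT_2=T_3$. The functions $T_1$ and $T_2$ do not depend on $x_3$, so Proposition 7 applies.

No noise of order $O(|x|^2)$ linearizes this drift. Its Itô term would be $O(|x|^4)$. With the normalization (2), the coefficient of $x_3^2$ would then be $1$ in $\mathcal AT_1$ and $0$ in $T_2$. So the bound $\varepsilon|x|$ in Theorem 8 cannot be replaced by $C|x|^2$.

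### 5.2 The Crane

In [1, Section 5] the two angular variables of a crane are linearized. We consider all four variables: the rope angle $x_1$, the position $x_3$ of the crab, and their velocities $x_2$ and $x_4$.

After a regular feedback the input is the acceleration of the crab. With the rope length and gravity normalized to one,
$$f=(x_2,\,-\sin x_1,\,x_4,\,0)^{\mathsf T},\qquad g=(0,\,-\cos x_1,\,0,\,1)^{\mathsf T}.$$
The first brackets are
$$[f,g]=(\cos x_1,\;x_2\sin x_1,\;-1,\;0)^{\mathsf T},\qquad[g,[f,g]]=(0,\,-\sin2x_1,\,0,\,0)^{\mathsf T}.$$
The distribution $\operatorname{span}\{g,[f,g]\}$ is not involutive on any neighborhood of $0$. By [2], the deterministic crane is not feedback linearizable.

The vectors $B$, $AB$, $A^2B$, $A^3B$ are
$$(0,-1,0,1)^{\mathsf T},\quad(-1,0,1,0)^{\mathsf T},\quad(0,1,0,0)^{\mathsf T},\quad(1,0,0,0)^{\mathsf T},$$
and they are independent. By Corollary 13, a suitable analytic scalar noise makes the complete crane $g$-linearizable near $0$. This noise vanishes whenever the crab and the load are at rest with the rope vertical.

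## 6 Conclusion

### 6.1 Main Results

1. Of the classical obstructions to local feedback linearization, a multiplicative Itô noise can remove all except (I) and (K).
2. For analytic single-input systems one Brownian motion is enough, and the Kalman rank condition is the whole criterion.
3. The bounds on the dimension of the noise, for systems satisfying (I) and (K), are collected below.

| Systems | Sufficient dimension | Further property | Theorem |
|---|---|---|---|
| smooth | $n+m$ | the noise can be arbitrarily weak | 8 |
| analytic | $m+1$ | the noise is analytic | 9 |
| analytic, balanced indices | $m$ | $m-1$ is not enough in general | 9, 14 |

### 6.2 Future Research

The following questions are not settled here.

1. Does Corollary 13 hold for smooth systems, with a smooth scalar noise?
2. Do $m$ Brownian motions suffice for analytic systems with unbalanced indices?
3. Can the noise be arbitrarily weak and of the least dimension at the same time? The proof of Theorem 9 gives no smallness.
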